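\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{xspace}
\newtheorem{mytheorem}{Theorem}
\newtheorem{myproposition}{Proposition}
\newtheorem{myexample}{Example}

\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\innerpoint}{\mbox{\sc InnerPoint}\xspace}
\newcommand{\extendedendpoint}{\mbox{\sc ExtendedEndPoint}\xspace}
\newcommand{\mirror}{\mbox{\sc Mirror}\xspace}
\DeclareMathOperator{\med}{med}

\title{A Short Proof of the InnerPoint Characterization\\
for Two Identical Facilities with No Spare Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Capacity limits sharply restrict how facilities can be located without
inviting manipulation. Walsh's characterization theorem says that, with
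$2k$ agents on a line and two facilities of capacity $k$, the only
deterministic mechanism that is anonymous, Pareto optimal and strategy
proof is \innerpoint, which puts the facilities at the two middle agents.
We give a short and self-contained proof for all $k \geq 1$. A minimal
counterexample argument settles the case in which the two middle agents
coincide. Any agent can bring about such a tie, and the general case then
follows by repeatedly halving an interval. Anonymity here covers the
assignment of agents as well as the locations of facilities. We use just
one consequence of it: agents with the same report are served at the same
point. We also show that, for every $k \geq 2$, the characterization fails
if anonymity is asked only of the facility locations and the distances
traveled.
\end{abstract}

\section{Introduction}

Locating facilities on a line is a standard model of collective choice
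without money \citep{moulin,pt}. Agents report where they are, and we want
a mechanism that treats them fairly, wastes no travel, and gives them no
reason to lie. When facilities have limited capacity, the mechanism must
also decide who is served where. \citet{aziz} introduced the \innerpoint
mechanism for this problem. For two facilities of equal size and no spare
capacity, they showed that it is the only strategy proof mechanism with
bounded approximation ratios among those that place facilities at fixed
ranks and fill them from left to right. \citet{auricchio} later extended
the mechanism to more facilities and to other capacities.

The central result of \citet[Theorem 4]{walsh2020}, which also appears in
\citet{walsh2022}, is that anonymity, Pareto optimality and strategy
proofness single out \innerpoint among all deterministic mechanisms for
$2k$ agents and two facilities of capacity $k$. The proof in
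\citet{walsh2020} first strengthens the statement to cover $2k+1$ agents
and facilities of unequal size. It then uses an induction on $k$ that
alternates between the two settings. The base case examines four ways in
which a facility might follow a moving agent, and each inductive step
appeals to continuity arguments. We know of no proof outside these two
papers.

Our contribution is a direct proof of this theorem. It works with a single
value of $k$, and needs no auxiliary setting, no analysis of how facilities
follow agents, and no outside result. The new idea is to deal first with
profiles in which the two middle agents coincide. Once these are settled,
we know that every agent can insist on being served at the median of the
other reports, and this leaves the mechanism no freedom. We also give an
example showing that the theorem needs anonymity to apply to the
assignment.

\section{Formal Background}

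There are $2k$ agents on the real line, with $k \geq 1$, and two facilities
of capacity $k$. A {\em profile} lists the location reported by each agent.
When discussing a profile, we number the agents so that
$x_1 \leq \ldots \leq x_{2k}$, breaking ties in any way. A {\em solution}
locates the two facilities on the line and assigns $k$ agents to each. An
agent is {\em served at} the location of its facility, and prefers points
that are closer to its true location. As in \citet{walsh2020}, it does not
matter which of two co-located facilities an agent uses. We therefore
identify solutions that serve each agent at the same point.

A {\em mechanism} is a function from profiles to solutions, so all our
mechanisms are deterministic. The \innerpoint mechanism serves agents
$1,\ldots,k$ at $x_k$ and agents $k+1,\ldots,2k$ at $x_{k+1}$.
Equivalently, it serves each agent at the point of $[x_k,x_{k+1}]$ nearest
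to its report.

A mechanism is {\em anonymous} iff its solution, assignment included, does
not depend on the names of the agents. That is, permuting the reports
permutes the points at which agents are served in the same way. It is
{\em Pareto optimal} iff at no profile is there another solution that is
better for some agent and worse for none. It is {\em strategy proof} iff,
whatever the others report, no agent is served strictly closer to its true
location by lying than by telling the truth.

We use anonymity and Pareto optimality through three immediate
consequences.

\begin{description}
\item[Equal treatment.] {\em Agents with the same report are served at the
same point.} This holds for an anonymous mechanism because exchanging two
such agents leaves the profile unchanged.

\item[Sliding.] {\em No $k$ agents served at the same point $y$ all lie
strictly on the same side of $y$.} Otherwise we may suppose that these $k$
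agents share a facility, and sliding it towards them is a Pareto
improvement. In particular, both facilities lie in $[x_1,x_{2k}]$.

\item[Swapping.] {\em If an agent served at $y$ strictly prefers $y'$ to
$y$, then so does every agent served at $y'$.} Otherwise exchanging the
assignments of two agents is a Pareto improvement.
\end{description}

\section{Two Capacitated Facilities}

Call a profile {\em tied at $m$} iff $x_k=x_{k+1}=m$. Equivalently, fewer
than $k$ agents lie strictly on each side of $m$. We begin with these
profiles. Given a tied profile on which the mechanism differs from
\innerpoint, we gather agents at one end until their facility has room for
just one more. Whoever takes this last place must be alone at its location,
and moving this agent produces a counterexample with fewer locations.

\begin{myproposition} \label{tied}
With $2k$ agents and two facilities of capacity $k$, an anonymous, Pareto
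optimal and strategy proof mechanism serves every agent at $m$ whenever the
profile is tied at $m$.
\end{myproposition}
\myproof
Suppose not. Among the counterexamples with the fewest distinct locations,
choose a profile $x$ with the fewest agents strictly between its leftmost
and rightmost locations. Let $x$ be tied at $m$. Some facility is at a
point $y \neq m$, and by symmetry we may suppose $y<m$. Put $\ell=x_1$ and
$h=(y+m)/2$, so that $\ell \leq y<h<m$.

We first show that, in $x$, {\em the agents at $\ell$ are served at $y$,
and all other agents lie strictly right of $h$}. Consider any agent $i$
with $\ell<x_i<m$. If $i$ reports $\ell$, the profile is still tied at $m$,
has no new location, and has one fewer agent strictly between its ends. By
the choice of $x$, agent $i$ is then served at $m$. So in $x$ it is not
served right of $m$, or it would gain by reporting $\ell$. Nor is it served
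in $[\ell,m)$, or it would gain by reporting $x_i$ when truly at $\ell$.
Thus every agent in $(\ell,m)$ is served at $m$. By sliding, some agent at
or left of $y$ is served at $y$. This agent must be at $\ell$, so by equal
treatment all agents at $\ell$ are served at $y$. As fewer than $k$ agents
lie left of $m$, some agent at or right of $m$ is also served at $y$, and
it strictly prefers $m$ to $y$. By swapping, so does every agent in
$(\ell,m)$. These agents therefore lie strictly right of $h$, as do those
at or right of $m$.

Next we gather agents at $\ell$, where there are at most $k-1$ to begin
with. While there are fewer than $k-1$, pick an agent elsewhere that is
served at the same point as those at $\ell$, and move it to $\ell$. Since
it could report its old location, strategy proofness ensures that it is now
served no further from $\ell$ than before. By equal treatment, so is every
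agent at $\ell$. We finish with exactly $k-1$ agents at $\ell$, served at
some point $y' \leq y$. The other $k+1$ agents have not moved, so they lie
strictly right of $h$. One of them, $v$, is served at $y'$. If a second one
were, then both facilities would be at $y'$, and all $k+1$ would be served
there, contrary to sliding. By equal treatment, $v$ is therefore alone at
its location $x_v$.

Finally, let $p$ be the leftmost location of the $k$ agents other than $v$
that are not at $\ell$. Fewer than $k$ agents lie right of $m$, so
$y'<p \leq m$. Since $x_v>h \geq (y'+p)/2$, agent $v$ strictly prefers $p$
to $y'$. If $v$ now reports $p$, the profile is tied at $p$ and has fewer
distinct locations than $x$. By the choice of $x$, agent $v$ is then served
at $p$. This contradicts strategy proofness.
\myqed

We can now prove the characterization. In the last step we look at the
points that one agent can attain when the other reports are fixed. This is
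a standard device, known as an option set \citep{bp} or an image set
\citep{ft}. The strategy proofness of \innerpoint is due to
\citet[Theorem 5]{aziz}, and we include the argument for completeness.

\begin{mytheorem}[\citealp{walsh2020}] \label{main}
For every $k \geq 1$, \innerpoint is the one and only anonymous, Pareto
optimal and strategy proof mechanism for $2k$ agents and two facilities of
capacity $k$.
\end{mytheorem}
\myproof
Fix a profile, and write $a=x_k$ and $b=x_{k+1}$.

\innerpoint is clearly anonymous. It is strategy proof because agents at
$a$ or $b$ do not travel, no report by an agent left of $a$ brings a
facility left of $a$, and likewise on the right. For Pareto optimality,
note that a solution that is worse for nobody must serve agents $k$ and
$k+1$ at $a$ and $b$. If $a<b$, this fixes both facilities, and every agent
already uses the nearer one. If $a=b$, a facility left of $a$ would serve,
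and so harm, one of the $k+1$ agents $k,\ldots,2k$. The same applies on the
right, so both facilities stay at $a$.

Conversely, take any mechanism with the three properties. If an agent
$i \leq k$ reports $b$, the profile becomes tied at $b$, and
Proposition~\ref{tied} has $i$ served at $b$. By strategy proofness, none
of the agents $1,\ldots,k$ is therefore served right of $b$. Similarly,
none of the agents $k+1,\ldots,2k$ is served left of $a$. A facility
outside $[a,b]$ thus serves exactly one of these two halves. If instead
both facilities are in $[a,b]$, Pareto optimality forces the \innerpoint
solution, as this gives every agent its unique best point in $[a,b]$. In
either case each half is served at a single point. With sliding, this
gives:
\begin{equation}
\text{in every profile, agents $1,\ldots,k$ are served at one point, at or
left of $x_k$.} \tag{$*$}
\end{equation}

Now vary only the report of agent $k$, and call $t$ {\em attainable} iff
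some report gets this agent served at $t$. We have just seen that $b$ is
attainable. Suppose $t \in [a,b]$ is attainable, and move agent $k$ to
$s=(a+t)/2$. The order of the agents is preserved, so by $(*)$ it is served
at some $t' \leq s$. Strategy proofness gives $s-t' \leq t-s$, that is,
$t' \geq a$. Hence $t'$ is an attainable point of $[a,b]$ that is at most
half as far from $a$ as $t$ is. Repeating this, we find attainable points
arbitrarily close to $a$. By strategy proofness, agent $k$ is served at $a$
when it reports $a$. By $(*)$, so are all of the agents $1,\ldots,k$.
Symmetrically, agents $k+1,\ldots,2k$ are served at $b$.
\myqed

The proof uses anonymity only through equal treatment, so the theorem also
holds with this weaker axiom in its place. Moreover, no agent is ever moved
outside the range of the original reports. The theorem therefore holds as
well when locations are confined to an interval such as $[0,1]$.

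\section{Weaker Anonymity}

Without capacity limits, a solution is just a list of facility locations,
and anonymity concerns only these. We might ask whether anonymity of the
locations would be enough in Theorem~\ref{main}. For $k \geq 2$ it is not,
even if the distances traveled are also anonymous. Our example reflects one
report in another so as to make a marginal agent indifferent between the
two facilities. Reflections play a similar role in the \extendedendpoint
mechanism of \citet{aziz} and the propagating mechanisms of
\citet{auricchio}.

\begin{myexample}[\mirror mechanism]
Let $k \geq 2$, and order the agents by report, breaking ties by name.
Serve agents $1,\ldots,k$ at $y_1$ and the others at $y_2$, where $\med$
denotes the median and
\[
y_1=\med(x_{k-1},\,x_k,\,2x_{k+1}-x_{k+2}), \qquad
y_2=\med(x_{k+1},\,x_{k+2},\,2x_k-x_{k-1}).
\]
With $k-1$ agents at $0$, one at $1$, one at $2$ and $k-1$ at $4$, the
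facilities go to $0$ and $2$. The \innerpoint mechanism would put them at
$1$ and $2$.
\end{myexample}

\begin{myproposition} \label{weak}
With $2k$ agents and two facilities of capacity $k \geq 2$, the \mirror
mechanism is Pareto optimal and strategy proof. Permuting the reports
leaves its facility locations unchanged, and permutes the distances
traveled in the same way.
\end{myproposition}
\myproof
The locations depend only on the sorted reports. Fix an agent, and let the
other reports be $z_1 \leq \ldots \leq z_{2k-1}$, with $z_0=-\infty$ and
$z_{2k}=\infty$. Translate so that $z_k=0$. Let $d$ be the smaller and $D$
the larger of $-z_{k-1}$ and $z_{k+1}$, and put
\[
L=[\max(z_{k-2},-D),\,-d], \qquad R=[d,\,\min(z_{k+2},D)].
\]
Suppose the agent reports $t$. If it falls in the left half, then
$t \leq 0$ and it is served at $\med(\max(t,z_{k-2}),z_{k-1},-z_{k+1})$,
which is the point of $L$ nearest to $t$. Symmetrically, if it falls in the
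right half, then $t \geq 0$ and it is served at the point of $R$ nearest to
$t$. Since $L$ ends at $-d$ and $R$ begins at $d$, it is in both cases
served at a point of $L \cup R$ nearest to $t$. This set depends only on
the sorted reports of the others. Strategy proofness and the claim about
distances follow.

For Pareto optimality, observe that
$x_{k-1} \leq y_1 \leq x_k \leq x_{k+1} \leq y_2 \leq x_{k+2}$. If
$y_1=y_2$, we have the \innerpoint solution. Otherwise, a solution that is
worse for nobody serves agents $1,\ldots,k-1$ from a facility at some
$w_1 \leq y_1$, and agents $k+2,\ldots,2k$ from a facility at some
$w_2 \geq y_2$. Agents $k$ and $k+1$ take one remaining place each.
Together they travel at least $(w_2-w_1)-(x_{k+1}-x_k)$, compared with
exactly $(y_2-y_1)-(x_{k+1}-x_k)$ before. Hence $w_1=y_1$, $w_2=y_2$, and
nobody gains.
\myqed

Proposition~\ref{weak} is consistent with Theorem~\ref{main} because
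\mirror violates equal treatment. With $k-1$ agents at $-1$, two at $0$ and
$k-1$ at $1$, it serves one agent at $0$ from $-1$ and the other from $1$,
and their names decide which goes where.

\section{Conclusions}

We have given a direct proof that \innerpoint is the only deterministic,
anonymous, Pareto optimal and strategy proof mechanism for two identical
facilities on a line with no spare capacity. The proof consists of one
minimal counterexample argument for tied profiles and one halving argument
for the rest. It also isolates the role of anonymity. It is enough that
agents with the same report are served at the same point, but for
capacities of two or more it is not enough that they travel the same
distance. A natural next step is to describe all the Pareto optimal and
strategy proof mechanisms that, like \mirror, are anonymous in their
locations and distances.

\end{document}
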